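# Separating Multi-Instance Concepts with a Singleton Bag

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-instance kernels let a linear classifier label sets of instances. The separability theorem of Gärtner, Flach, Kowalczyk and Smola relates separation of these sets to separation of their elements. We prove it by evaluating the kernel on singletons. If the weight vector of the instance classifier is regarded as one more instance, the set containing only that instance supplies the weight vector of the set classifier. This removes the representation step from the original proof and keeps its exponent and margin. We also show that the converse is false as printed, and prove it in its correct form.

## 1. Introduction

In multi-instance (MI) learning an example is a bag of instances, and one positive instance makes the whole bag positive. Gärtner et al. (2002) introduced a kernel $k_{\mathrm{MI}}$ for this setting, obtained by summing the $p$-th power of an instance kernel $k_I$ over pairs of instances. Their Theorem 4.4 says that $k_{\mathrm{MI}}$ separates the bags with non-zero margin exactly when $k_I$ does so for the instances.

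Their proof of the main direction defines a score on bags, bounds it, and then argues that it is linear in the feature space of $k_{\mathrm{MI}}$. We show that the last step is unnecessary. After one point $*$ is added to the instance space, the score is the kernel value $k_{\mathrm{MI}}(X,\{*\})$, which is linear by definition. The score and its bound are due to Gärtner et al.

The converse needs a correction. Separation of bags implies separation of instances by $k_I^p$, but not in general by $k_I$. We therefore prove the main direction in full, prove the converse with $k_I^p$, and give a three-point counterexample to the printed version.

Sections 2 and 3 recall MI concepts and kernels, together with related work. Section 4 contains the proof. Section 5 shows by examples why the theorem takes the form given here, and Section 6 concludes.

## 2. The Multi-Instance Setting

The setting goes back to Dietterich et al. (1997). A *concept* on a set labels each element as positive ($\top$) or negative ($\bot$). Fix an arbitrary instance space $\mathcal X$ and an integer $m\ge1$. A *bag* is a subset of $\mathcal X$ with at most $m$ elements. Gärtner et al. introduce the same bound inside the proof of their Lemma 4.2.

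**Definition 2.1** *The MI concept with underlying concept $\nu_I:\mathcal X\to\{\top,\bot\}$ is the concept on bags given by*
$$\nu_{\mathrm{MI}}(X)\iff \exists\,x\in X:\nu_I(x).$$

Scoring bags against a prototype that need not occur in the data is a familiar idea. It underlies diverse density (Maron & Lozano-Pérez, 1998) and MIS-Boost (Akbas et al., 2011). Outside MI learning, Burges (1996) expands kernel classifiers over synthetic points. Our point $*$ is such a prototype, except that it is chosen in feature space and need not correspond to any element of $\mathcal X$.

## 3. Kernels on Bags

A *kernel* on a set is a function $k(z,z')=\langle\phi(z),\phi(z')\rangle$, where the *feature map* $\phi$ takes values in a real Hilbert space. Given a kernel $k_I$ on $\mathcal X$ and an integer $p\ge1$, the MI kernel is
$$k_{\mathrm{MI}}(X,Y)=\sum_{x\in X,\;y\in Y}k_I(x,y)^p. \tag{1}$$
It is a convolution kernel in the sense of Haussler (1999). The following standard fact is needed even to state the separability theorem, and it is the only result our proof uses.

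**Proposition 3.1** *For every set $\mathcal X$ and every kernel $k_I$ on it, (1) is a kernel on the finite subsets of $\mathcal X$.*

**Proof:** If $\phi$ is a feature map of $k_I$, then $X\mapsto\sum_{x\in X}\phi(x)^{\otimes p}$ is a feature map of (1), because $\langle u^{\otimes p},v^{\otimes p}\rangle=\langle u,v\rangle^p$. $\square$

**Powers of Linear Functions** The original proof also relies on the fact that $x\mapsto\langle\phi(x),c\rangle^p$ is linear in the feature space of $k_I^p$, and then transfers this from instances to bags. The fact is asserted there without proof. It follows from the description of product kernels by Aronszajn (1950). Shalev-Shwartz et al. (2010, Lemma 1) prove a version for a related kernel by writing out a weight vector in monomial coordinates, and Goel and Klivans (2017) apply such representations to MI learning.

In the feature space of Proposition 3.1 our weight vector will be the usual one, $c^{\otimes p}$. The argument does not need this description, however, and works with any feature map.

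## 4. Separating MI Problems

**Separability** We use the notion of margin from Definition 4.1 of Gärtner et al.

**Definition 4.1** *A kernel $k$ separates a concept $\nu$ with margin $\epsilon\in(0,1]$ and offset $b$ if there are a feature map $\phi$ of $k$ and a weight vector $c$ such that*
$$\begin{aligned}
\langle\phi(z),c\rangle+b&\ge1 &&\text{for all positive } z,\\
0\le\langle\phi(z),c\rangle+b&\le1-\epsilon &&\text{for all negative } z.
\end{aligned}\tag{2}$$

As usual, the choice of feature map is immaterial. Projecting $c$ onto the closed span of the vectors $\phi(z)$ changes no score. For a second feature map $\phi'$, the assignment $\phi(z)\mapsto\phi'(z)$ preserves inner products and so extends to an isometry of the closed spans.

Like Gärtner et al., we take the offset of the instance classifier to be zero. A non-zero offset is first absorbed by passing to $(\phi(x),1)$ and $(c,b)$, which replaces $k_I$ by $k_I+1$.

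**Theorem 4.2**

*(a) Suppose $k_I$ separates $\nu_I$ with margin $\epsilon$ and offset zero. Whenever $m(1-\epsilon)^p<1$, and hence for all sufficiently large $p$, the kernel $k_{\mathrm{MI}}$ separates $\nu_{\mathrm{MI}}$ with margin $1-m(1-\epsilon)^p$ and offset zero.*

*(b) If $k_{\mathrm{MI}}$ separates $\nu_{\mathrm{MI}}$, then $k_I^p$ separates $\nu_I$ with the same margin and offset.*

**Proof:** (a) Let $\phi$ and $c$ satisfy (2). Extend $k_I$ to one new instance $*$ by setting $\phi(*)=c$, and let $\Phi$ be a feature map of $k_{\mathrm{MI}}$ over $\mathcal X\cup\{*\}$. On the original bags $\Phi$ is a feature map of the original kernel, and
$$\langle\Phi(X),\Phi(\{*\})\rangle=k_{\mathrm{MI}}(X,\{*\})=\sum_{x\in X}\langle\phi(x),c\rangle^p. \tag{3}$$
All terms are non-negative. A positive bag has a term of at least $1$. A negative bag has at most $m$ terms, each at most $(1-\epsilon)^p$. So $\Phi(\{*\})$ is the required weight vector.

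(b) Restrict the classifier to singletons, where $k_{\mathrm{MI}}(\{x\},\{y\})=k_I(x,y)^p$ and $\nu_{\mathrm{MI}}(\{x\})=\nu_I(x)$. $\square$

The condition in (a) reads $p>-\log m/\log(1-\epsilon)$ for $\epsilon<1$, and it holds for every $p$ when $\epsilon=1$. The exponents and the margin are thus exactly those of Gärtner et al. The two parts combine into an equivalence.

**Corollary 4.3** *With offsets zero, $k_{\mathrm{MI}}$ separates $\nu_{\mathrm{MI}}$ with non-zero margin for some $p$ if and only if some power of $k_I$ separates $\nu_I$ with non-zero margin.*

**Proof:** One direction is (b). If $k_I^q$ separates $\nu_I$, apply (a) to $k_I^q$ and use $(k_I^q)^p=k_I^{qp}$. $\square$

For Gaussian kernels, taking a power only changes the width. Bags can therefore be separated at some width precisely when instances can. For the matching kernel we have $k_I^p=k_I$, and the equivalence holds as originally printed.

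**Example 4.1** *Gärtner et al. consider the concept $x_2\wedge x_4$ on $\{0,1\}^4$ with the ordinary inner product and $m=16$. Here $*=(0,\frac12,0,\frac12)$ and $\epsilon=\frac12$. For $p=5$, the value $k_{\mathrm{MI}}(X,\{*\})$ is at least $1$ on positive bags and at most $\frac12$ on negative ones.*

**The Weight Vector** The norm of the weight vector is $k_{\mathrm{MI}}(\{*\},\{*\})^{1/2}=\|c\|^p$. By the projection noted after Definition 4.1, it may be replaced by a vector in the closed span of the feature vectors of genuine bags. On a finite example set, or when $k_I$ has a finite-dimensional feature space, the classifier is therefore a finite kernel expansion in which $*$ does not appear.

## 5. Limits of Separability

The examples in this section are not needed for the proof. The first shows that $k_I^p$ cannot be replaced by $k_I$ in part (b). It refutes the "only if" direction of Theorem 4.4 of Gärtner et al. as printed. Their Lemma 4.3, from which we take the restriction to singletons, names no kernel and is unaffected.

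**Example 5.1 (The Converse)** *Let $\mathcal X=\{-1,0,1\}$ and $k_I(x,y)=1+xy$, and let the positive instances be $\pm1$. For every $p\ge2$ and every bag $X$,*
$$\frac{k_{\mathrm{MI}}(X,\{1\})+k_{\mathrm{MI}}(X,\{-1\})-2k_{\mathrm{MI}}(X,\{0\})}{2^p-2}=|X\cap\{-1,1\}|.$$
*Hence $k_{\mathrm{MI}}$ separates $\nu_{\mathrm{MI}}$ with margin $1$ and offset zero. But every score $g$ available to $k_I$ is affine in $x$, so $g(-1)\ge1$ and $g(1)\ge1$ force $g(0)\ge1$. Thus $k_I$ does not separate $\nu_I$ with any offset.*

The next two examples show that neither convention inherited from the original proof can be dropped. Both use $k_I(x,y)=xy$, for which every bag score has the form $f(X)=a\sum_{x\in X}x^p+b$.

**Example 5.2 (The Offset)** *Let $\mathcal X=\{1,2\}$ and $m=2$, with $1$ the only positive instance. The score $2-x$ separates the instances with margin $1$ and offset $2$. On bags, $f(\{1\})>f(\{2\})$ requires $a<0$, whereas $f(\{1,2\})>f(\{2\})$ requires $a>0$. No exponent works, so the offset has to be absorbed into $k_I$ before (1) is formed.*

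**Example 5.3 (The Bag Size)** *Let $\mathcal X=[\frac14,\frac12]\cup\{1\}$, with $1$ the only positive instance. The score $x$ separates the instances with margin $\frac12$ and offset zero. On bags, $f(\{1\})>f(\{\frac12\})$ requires $a>0$. A negative set of $n$ instances then scores at least $an4^{-p}+b$, which exceeds $1$ for large $n$. No exponent works for all finite sets at once.*

## 6. Conclusions and Future Work

Both directions of the separability theorem come from evaluating the MI kernel on singletons. The singleton of the weight vector gives the bag classifier, and the singletons of genuine instances give back an instance classifier for $k_I^p$. No description of the functions in either feature space is needed.

Example 5.1 shows that raising the exponent can enlarge the class of separable instance concepts as well as suppress negative instances. It would be useful to characterize the kernels for which no such enlargement occurs, since for them the equivalence holds with $k_I$ itself.
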